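# Ordinal Contextual Bandits for Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Arm features remove the number of arms $K$ from the leading regret term in matching markets, provided that rewards are linear in the features. Stability, however, depends only on rankings. We ask what the features are worth when only the *rankings* are linear and each player's rewards pass through an unknown increasing link. Let $\rho$ bound the ratio of the link's largest and smallest slopes. With $N$ players, dimension $d\ge3$ and preference gap $\Delta$, the number of unstable rounds grows like $(N+\min\{K,\Gamma\})\log T/\Delta^2$. In every fixed dimension, the optimal $\Gamma$ is

$$\rho^{(2d-4)/(d+2)}$$

up to a factor $O_d(\log 2\rho)$. When $d\ge20\log\rho$, it is $\Theta(\rho^2d)$. Thus for arbitrary links, even three-dimensional features give no worst-case advantage. If the smallest nonzero reward difference is known, however, ties can be exploited to obtain the optimal $O((N+d)\log T/\Delta^2)$ for arbitrary links.

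## 1 Introduction

A two-sided market is stable when no player and arm prefer each other to their partners (Gale & Shapley, 1962). If players must learn their preferences from noisy matches, reaching stability is a bandit problem. Without further structure, $O(K\log T/\Delta^2)$ rounds of exploration suffice (Zhang et al., 2022; Kong & Li, 2023).

Anonymous (2026) gives each arm a fixed context $C_j\in\mathbb R^d$ and assumes that player $i$ has mean rewards $\langle\theta_i,C_j\rangle$. Exploration by G-optimal design then yields regret $O(\max\{d,Nd\max_j\pi(j)\}\log T/\Delta^2)$. The weights $\pi(j)$ of such a design are at most $1/d$, so this is $O((N+d)\log T/\Delta^2)$.

That model makes two assumptions: players rank arms by a linear score, and the observed reward equals the score. Only the first affects which matchings are stable. An employer may rank workers by a weighted sum of skills while output depends nonlinearly on that sum. *How much of the benefit of contexts survives without the second assumption?*

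Linear regression is no longer adequate, since a link with $\rho=2$ can stay a constant distance from every affine function. Estimating the link is also difficult, because scores are unobserved and the contexts form an arbitrary finite set. We instead find small sets of arms whose rewards *certify* that all remaining arms are inferior.

Our contributions are as follows.

1. For finite $\rho$, we give a decentralized algorithm that does not know $\Delta$. Its regret is bounded independently of $K$, including lower-order terms.
2. We prove lower bounds on unstable rounds that match its leading term up to $O_d(\log2\rho)$ in fixed dimension, and up to an absolute constant in high dimension.
3. For markets with indifference and a known minimum nonzero gap, we give an order-optimal algorithm that needs no bound on $\rho$.

## 2 Related Work

**Bandit Learning in Matching Markets.** Liu et al. (2020) introduced stable regret, and Kong et al. (2025) obtained $O(NK\log T/\Delta^2)$ under indifference. The number of unstable rounds is the binary stable regret of Basu (2025). The contextual models of Parikh et al. (2024), Lin et al. (2026) and Anonymous (2026) have linear rewards. We take scheduling by edge colouring from the last of these. The $N$ term of our lower bound adapts the congestion argument of Sankararaman et al. (2021).

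**Unknown Links.** Generalized linear bandits assume a known link (Filippi et al., 2010). Kang et al. (2026) allow an unknown link when arms are redrawn from a known density; see also Dey et al. (2026). Our arms are fixed and arbitrary. Finding a candidate at low confidence and then verifying it follows Karnin (2016).

**Linear Rankings.** Rankings by linear scores form the attribute model of Bhatnagar et al. (2008). For exact comparisons, Kane et al. (2017) show that unrestricted point sets in $\mathbb R^3$ can require linearly many queries. Our result for $\rho=\infty$ is a bandit analogue. Section 5 uses the subspace spanned by ties, an idea of Cohen-Addad et al. (2025). Their comparison count is roughly $d$ plus the number of distinct values, so a noisy simulation would cost about $(d+1/\Delta)/\Delta^2$ samples per player. We remove the $1/\Delta$ term and handle collisions.

## 3 Problem Setting

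There are $N$ players and $K>N$ arms with public contexts $C_j\in\mathbb R^d$, where $d\ge2$. The arms' rankings are known. In each of $T\ge2$ rounds, every player proposes to an arm or abstains, and each arm accepts a best proposer. The resulting matching is public. Player $i$ matched to arm $j$ observes $\mu_{ij}\in(0,1]$ plus independent 1-subgaussian noise. Unmatched players receive $0$.

**Definition 1 (Distortion).** A vector $\mu\in\mathbb R^K$ has *distortion at most $\rho$* if some $\theta\in\mathbb R^d$ satisfies

$$\mu_j-\mu_k\le\langle\theta,C_j-C_k\rangle\le\rho(\mu_j-\mu_k)\quad\text{whenever }\mu_j\ge\mu_k. \tag{1}$$

For $\rho=\infty$, we require only that $\mu_j-\mu_k$ and $\langle\theta,C_j-C_k\rangle$ have the same sign, including zero. A market has distortion at most $\rho$ if every player's row $\mu_i$ does.

After rescaling $\theta$, (1) covers $\mu_j=f(\langle\theta,C_j\rangle)$ for any increasing $f$ whose slopes differ by a factor of at most $\rho$. Distortion 1 means affine rewards.

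A pair $(i,j)$ blocks a matching if $i$ strictly prefers $j$ to its outcome, and $j$ is free or strictly prefers $i$. Let $U(T)$ be the expected number of rounds with a blocking pair. The *player-optimal* and *stable* regrets compare a player's reward with its best and worst rewards over stable matchings. The stable regret is at most $U(T)$.

We use two notions of separation, with $0<\Delta\le1$:

- A market has *gap* $\Delta$ if the arms' rankings are strict and the $N+1$ largest entries of each row are pairwise at least $\Delta$ apart.
- It has *resolution* $\Delta$ if any two entries of a row are equal or at least $\Delta$ apart.

An algorithm is *consistent* on a class of markets if $U(T)=o(T^p)$ for every $p>0$ on each of them. Constants are absolute unless subscripted by $d$, and

$$\omega=\frac{2d-4}{d+2}.$$

## 4 Algorithm for Strict Preferences with Bounded Distortion

Gale–Shapley needs only each player's $N$ best arms, in order. A player with a guess for this list can check its order directly. The expensive task is to exclude all other arms.

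**Definition 2 (Certificate).** Fix an arm $o$, a vector $\nu\in\mathbb R^K$, a scale $\varepsilon>0$, and a set $B$ of arms with $\varepsilon\le\nu_o-\nu_j\le2\varepsilon$ for all $j\in B$. A vector $\mu$ of distortion at most $\rho$ *fits* $S\subseteq B$ if

$$\sum_{k\in S\cup\{o\}}(\mu_k-\nu_k)^2\le\varepsilon^2/64.$$

The set $S$ is a *certificate* if every $\mu$ that fits it has $\mu_j<\mu_o$ for all $j\in B$.

The set $B$ is itself a certificate. Together with Lemmas A.2 and A.3, this shows that there is always one of size at most

$$\Gamma=\min\{K,\ c\rho^2d,\ c_d\,\rho^{\omega}\log(2\rho)\}. \tag{2}$$

**Algorithm 1: Certify-then-Gale–Shapley (CTGS)**

Input: $\rho<\infty$ and $T$. Put $q=N+\Gamma$. For attempts $l=1,2,\dots$:

1. Set $\varepsilon=2^{-l}$ and $\lambda=\log(32NT(l+1)2^l)$.
2. The players run the pilot of Lemma A.1 in turn, with accuracy $\varepsilon/(32\sqrt q)$. Player $i$ obtains $\nu_i\in[0,1]^K$.
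3. If the $N+1$ largest entries of some $\nu_i$ are not pairwise at least $\varepsilon$ apart, start the next attempt. Otherwise let $H_i$ list the $N$ best arms under $\nu_i$, and let $o_i$ be the last of them.
4. For $h=0,\dots,l$, put $\varepsilon_h=2^h\varepsilon$. Each player does the following.
   - Compute a certificate $S_{ih}$ for $\{j:\varepsilon_h\le\nu_{io_i}-\nu_{ij}<2\varepsilon_h\}$.
   - Sample every arm of $H_i\cup S_{ih}$ afresh, $n_h=\lceil1024(2q+4\lambda)/\varepsilon_h^2\rceil$ times.
   - Pass the test if, on these arms, the empirical means are within Euclidean distance $\varepsilon_h/16$ of $\nu_i$.
5. If all tests pass, commit to the player-proposing Gale–Shapley matching for the lists $H_i$.

For each $h$, the graph of requested player–arm pairs has degree at most $q$. By Kőnig's theorem it splits into at most $q$ matchings, so sampling takes at most $qn_h$ rounds.

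No platform is needed. Players take turns announcing their lists and test results by proposing or abstaining, at a cost of $O(Nql)$ rounds in attempt $l$.

### 4.1 Theoretical Results

**Theorem 4.1.** *In every market with distortion at most $\rho$ and gap $\Delta$, both $U(T)$ and each player-optimal regret of CTGS are at most*

$$O\!\left(\frac{(N+\Gamma)\log T}{\Delta^2}\right)+\frac{\mathrm{poly}(N,d,\rho,\log(2/\Delta))}{\Delta^3}.$$

**Theorem 4.2.** *Let $d\ge3$, $1\le\rho\le\infty$ and $\Delta\le1/(80N^2)$. Consider any algorithm, possibly centralized, that is consistent on markets with distortion at most $\rho$ and positive gap. There is a market with distortion 1, gap and resolution $\Delta$, and standard Gaussian noise on which*

$$\liminf_{T\to\infty}\frac{U(T)}{\log T}\ge c'\,\frac{N+\min\{K,\Gamma'\}}{\Delta^2},\qquad \Gamma'=\max\{c'_d\,\rho^\omega,\ \min\{\rho^2d,e^{d/8}\}\}.$$

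The proofs are in Appendices A and B. If $d\ge20\log\rho$, then $\rho^2d=O(e^{d/8})$, so the leading terms match up to an absolute constant. For fixed $d\ge 3$, they match up to $O_d(\log2\rho)$.

**Discussion of the exponent.** Place $m$ equally good inferior arms on a $(d-2)$-sphere. Tilting the score can lift just one of them above the player's partner, with a relative margin of about $m^{-2/(d-2)}$ over its neighbours. A flat stretch of the link hides the tilt on the other arms, up to reward changes of order $\Delta m^{2/(d-2)}/\rho$. These small changes together are as informative as the lifted arm when $m^{1+4/(d-2)}\approx\rho^2$, that is, when $m\approx\rho^\omega$. This gives $\rho^{2/5}$ for $d=3$ and $\rho$ for $d=6$.

**Discussion of the linear and tabular cases.** For $\rho=1$, Theorem 4.1 recovers the leading term of Anonymous (2026). For $\rho=\infty$, Theorem 4.2 forces the tabular rate $K\log T/\Delta^2$. The hard markets have affine rewards, so an algorithm that tolerates distortion pays for it even when none is present.

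## 5 Algorithm under Indifference with Arbitrary Links

Now let $\rho=\infty$ and suppose that a resolution $\Delta$ is known. Two rewards closer than $\Delta$ are equal, so the difference of their contexts is orthogonal to $\theta_i$. Each player stores the span $W$ of the differences found in this way. Arms whose contexts agree modulo $W$ form a *class* and have the same reward.

Let $n(\alpha)=\lceil2\log(2NT^2)/\alpha^2\rceil$ and $R_t=4^t\Delta/2$.

A *hunt of order $s$* starts with $2\cdot8^s$ arms from distinct classes and an interval of length $R_s$ containing their rewards. For $t=s,\dots,1$, it does the following:

- Sample each current arm $n(R_t/16)$ times and clip its estimate to the interval.
- Cut the interval into eight equal bins. Keep $2\cdot8^{t-1}$ arms from a fullest bin.
- Enlarge that bin by $R_t/16$ on both sides. This is the next interval, of length $R_{t-1}$.

The hunt returns the last two arms.

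**Algorithm 2: Tie-Merging Elimination (TME), for one player**

Initialize $W=\{0\}$, $H=\emptyset$, $B=[K]$ and $I=[0,1]$. For phases $l=1,2,\dots$:

1. Put $\varepsilon_l=2^{-l-2}$. Let $s_l$ be the least integer with $R_{s_l}\ge8\varepsilon_l$, and put $h_l=2\cdot8^{s_l}$.
2. While $B$ meets at least $Nh_l$ classes, run a hunt of order $s_l$ on arms of $B$, starting from an interval containing $I$. Add the returned context difference to $W$.
3. Sample the arms of $H$ and one arm of $B$ from each class, $n(\varepsilon_l)$ times each. Give each arm of $B$ its representative's estimate.
4. Among the arms of $H\cup B$, let the new $H$ list the $N$ with the highest estimates, and let $\tau$ be the lowest of those estimates. The new $B$ consists of the others with estimates at least $\tau-2\varepsilon_l$. Set $I=[\tau-3\varepsilon_l,\tau+\varepsilon_l]$.
5. If $\varepsilon_l<\Delta/2$, output $H$ and stop.

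A platform schedules the players, who may be in different phases.

- **Odd rounds** form blocks just long enough for any hunt. At the start of a block, hunting players claim disjoint sets of arms in order of nondecreasing $h_l$.
- **Even rounds** serve the players in Step 3 in order of nondecreasing phase. Each takes a free arm that it still needs, if there is one.

When all players have stopped, the platform commits to the player-proposing Gale–Shapley matching, breaking the arms' ties by index.

### 5.1 Theoretical Results

**Theorem 5.1.** *For arbitrary distortion and known resolution $\Delta$, both $U(T)$ and each stable regret of TME are*

$$O\big((N+\min\{K,d\})\log T/\Delta^2\big).$$

*For $d\ge3$ and $\Delta\le1/(80N^2)$, this order of $U(T)$ is asymptotically unavoidable, even for algorithms that know $\Delta$ and that rewards are affine.*

The proof is in Appendix C. By Theorem 4.2, knowing $\Delta$ is worth a factor of order $K/(N+d)$ in large markets with arbitrary links.

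## 6 Conclusion

Linear rankings suffice for regret independent of $K$ if either the distortion is bounded or the resolution is known. Without either, three-dimensional contexts can be as hard as the tabular case.

Several questions remain. We have not removed the factor $\log\rho$, or matched the dependence on $d$ between the two regimes. The additive term in Theorem 4.1 is not optimized and can dominate at moderate horizons. Our lower bounds concern unstable rounds, and an individual player's regret may be smaller.

## References

- Anonymous. Contextual linear bandits for matching markets. Submission to ICLR 2027, 2026.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- S. Basu. Competing bandits in matching markets via super stability. *ICML*, 2025.
- N. Bhatnagar, S. Greenberg, and D. Randall. Sampling stable marriages: why spouse-swapping won't work. *SODA*, 2008.
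- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- D. Dey, S. Bhore, and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
- V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: the generalized linear case. *NeurIPS*, 2010.
- D. Gale and L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
- D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- Y. Kang et al. Single index bandits: generalized linear contextual bandits with unknown reward functions. *ICLR*, 2026.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
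- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- F. Kong et al. Bandit learning in matching markets with indifference. *ICLR*, 2025.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Lin, S. Mauras, V. Perchet, and N. Merlis. Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290, 2026.
- L. Liu, H. Mania, and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- S. Parikh, S. Basu, A. Ghosh, and A. Sankararaman. Competing bandits in decentralized contextual matching markets. arXiv:2411.11794, 2024.
- A. Sankararaman, S. Basu, and K. Sankararaman. Dominate or delete: decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.
- Y. Zhang, S. Wang, and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A Proof of Theorem 4.1

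Call a test *accurate* if its empirical means are within Euclidean distance $\varepsilon_h/32$ of the true means. By Lemma D.3, attempt $l$ contains an inaccurate test with conditional probability at most $2^{-l}/(32T)$. Hence all tests are accurate with probability at least $1-1/T$.

**Correctness.** If an accurate test passes, then $\mu_i$ and $\nu_i$ are within distance $3\varepsilon_h/32<\varepsilon_h/8$ on $H_i\cup S_{ih}$. For $h=0$, this shows that $H_i$ is correctly ordered. For every $h$, it shows that $\mu_i$ fits $S_{ih}$. Each arm outside $H_i$ belongs to one of the certified sets, so it is worse than $o_i$.

Thus, if all tests are accurate, any commitment is to the player-optimal stable matching. This holds whether or not the pilot succeeded.

**Duration.** Let $l_0=\lceil\log_2(2/\Delta)\rceil$. In any attempt, all pilots succeed and all tests are accurate with conditional probability at least $15/16$. Suppose this happens for some $l\ge l_0$. Step 3 passes, since the estimated gaps are at least $\Delta-\varepsilon/16\ge\varepsilon$. Every test passes, since $\varepsilon/32+\varepsilon_h/32\le\varepsilon_h/16$. So attempt $l_0+k$ is reached with probability at most $16^{-k}$.

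By Lemma A.1, attempt $l$ lasts at most

$$O(q\,4^l\log T)+\mathrm{poly}(N,d,\rho,l)\,8^l$$

rounds. Summing over attempts, and adding 1 for inaccurate tests, proves the theorem. ∎

It remains to construct the pilot and the certificates. A basis *covers* a vector if the vector's coordinates in that basis lie in $[-2,2]$. A *spanner* of a finite set is a basis of its span, chosen from the set, that covers the set. A *swap* inserts an uncovered vector in place of a basis vector on which its coordinate exceeds 2 in absolute value.

**Lemma A.1 (Pilot).** *For $0<\alpha\le1$, a player acting alone can estimate all $K$ rewards within $\alpha$, with probability at least $1-1/(32N)$. The procedure always takes at most $\mathrm{poly}(d,\rho,\log(2N/\alpha))/\alpha^3$ rounds.*

*Proof.* Put $\eta=\alpha/(7d\rho)$ and $Q=\lceil1/\eta\rceil+1$. Start with a spanner of $\{C_j-C_k\}$, scaled by $\eta$. Repeat the following.

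Greedily select arms whose pairwise differences are uncovered, stopping when the selection is maximal or has $Q$ arms. Estimate their rewards within $\eta$ and clip the estimates to $[0,1]$.

- If there are $Q$ arms, two estimates differ by at most $\eta$. Swap the corresponding difference into the basis.
- Otherwise every arm has a covered difference with a selected arm. Give it that arm's estimate, and stop.

Lemma D.1 allows at most $d\log_2(2\sqrt d/\eta)$ swaps. So $O(\eta^{-2}\log(2Nd/\eta))$ samples per estimate make all estimates accurate with the required probability.

In that event, (1) gives $|\langle\theta,z\rangle|\le3\rho\eta$ for every basis vector $z$. Arms with a covered difference therefore have rewards within $6d\rho\eta$. The final error is at most $7d\rho\eta=\alpha$. ∎

**Setup for the certificates.** Rescale so that $\varepsilon=1$, and put $y_j=C_o-C_j$ for $j\in B$. For a vector $\mu$ that fits $S$, take $\theta$ from (1) and write $\varphi(y)=\langle\theta,y\rangle$. For $k\in S$ we have $\mu_o-\mu_k\in[3/4,9/4]$, so

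$$3/4\le\varphi(y_k)\le3\rho\qquad(k\in S). \tag{3}$$

We must show that $\varphi(y_j)>0$ throughout $B$. If some $y_j=0$, nothing fits $\{j\}$, which is then a certificate. So assume that all $y_j\ne0$. Both constructions begin by putting into $S$ the arms of a spanner $b_1,\dots,b_r$ of $\{y_j\}$.

**Lemma A.2.** *There is a certificate of size $O(\rho^2d)$.*

*Proof.* Put $m=\lceil4\rho^2d\rceil$. Divide $B$ into $\lceil8\sqrt m\rceil$ bins, on each of which $\nu$ varies by at most $1/(8\sqrt m)$. For a family $P$ of disjoint pairs of arms, each pair within a bin, define on $\mathrm{span}\{y_j\}$

$$V(P)=\frac1{144d}\sum_{t=1}^r b_tb_t^\top+\sum_{\{j,k\}\in P}(y_j-y_k)(y_j-y_k)^\top.$$

Choose $P$ to maximize $\det V(P)$ subject to $|P|\le m$, and write $V=V(P)$. Add to $S$ all paired arms, and one unpaired arm from each bin that has one. Then $|S|=O(m)$.

We claim that any two unpaired arms in one bin satisfy

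$$\|y_j-y_k\|_{V^{-1}}\le1/\rho. \tag{4}$$

This follows from an exchange argument in the style of Fedorov (1972). Adding a pair that violates (4) multiplies the determinant by more than $1+\rho^{-2}$. If there are now $m+1$ pairs, their squared norms in the new inverse matrix sum to at most $d$. Deleting the pair with the smallest norm multiplies the determinant by at least $1-d/(m+1)\ge1-\rho^{-2}/4$. The net factor exceeds 1, contradicting maximality.

Now let $\mu$ fit $S$. By (1), (3) and the disjointness of the pairs,

$$\|\theta\|_V\le\frac\rho4+\rho\Big(\sum_{\{j,k\}\in P}(\mu_j-\mu_k)^2\Big)^{1/2}\le\rho\Big(\frac14+\frac18+\frac{\sqrt2}8\Big)<\frac{3\rho}4.$$

For $j\notin S$, let $k$ be the unpaired arm chosen from its bin. Then (3), (4) and Cauchy–Schwarz give $\varphi(y_j)\ge3/4-\|\theta\|_V/\rho>0$. ∎

**Lemma A.3.** *There is a certificate of size $O_d(\rho^\omega\log2\rho)$.*

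*Proof.* Set

$$m=\lceil\rho^\omega\rceil,\qquad w=2d(1+\rho/\sqrt m),\qquad L=d\log_2(6\rho\sqrt d).$$

We split $B$ into $O(L)$ groups. Within a group, a convex approximation will exclude errors when $|\varphi|\le w$. Otherwise an error will force $m$ detectable reversals of the order given by $\nu$.

*Step 1: groups.* Maintain $2m$ bases, each initially $\{b_t/(3\rho)\}$. Scan $B$ in order of nonincreasing $\nu_j$. If some basis does not cover $y_j$, swap $y_j$ into exactly one such basis and add $j$ to $S$. Otherwise call $j$ *passive*. By Lemma D.1, there are at most $2mL$ swaps.

Cut the scan after every $m$-th swap. The passive arms of each segment form a group, so there are at most $2L+1$ groups. For a group $G$, at least $m$ bases are unchanged throughout its segment. These bases have three properties:

- Each covers every $y_j$ with $j\in G$.
- Their non-initial vectors come from arms of $S$ scanned before all of $G$.
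- No arm was swapped into two of them.

*Step 2: cells.* For each nonempty group $G$, choose a spanner of $\{y_j:j\in G\}$. Let $x_j\in[-2,2]^{r_G}$ be the coordinates of $y_j$ in it. Partition this cube into at most $(16d^2)^d$ cells of side $1/(4d^2)$. From each cell, add $m$ arms of $G$ to $S$, or all of them if there are fewer.

*Step 3: convex approximation.* The points $z_j=x_j/\|x_j\|_\infty$ lie on at most $2d$ facets of a cube, each of dimension at most $d-1$. Apply Lemma D.2 on each facet with $\delta=1/(4\sqrt d\,w)$, and add the selected arms to $S$.

*Size.* Since $w=O_d(\rho^{4/(d+2)})$,

$$|S|=O_d\big(L(m+w^{(d-2)/2})\big)=O_d(\rho^\omega\log2\rho).$$

*Validity.* Suppose that $\mu$ fits $S$ but $\varphi(y_j)\le0$. By (3), $j\notin S$, so $j$ lies in a group $G$. Put $\sigma=\max_{k\in G}|\varphi(y_k)|$. On $G$ we can write $\varphi(y_k)=\langle\psi,x_k\rangle$ with $\|\psi\|_\infty\le\sigma$.

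First suppose that $\sigma\le w$. By (3), every arm $k$ selected in Step 3 has $\langle\psi,z_k\rangle\ge3/8$. The point $z_j$ is within $\delta$ of their convex hull, so

$$\langle\psi,z_j\rangle\ge3/8-\sqrt d\,w\delta=1/8.$$

This contradicts $\varphi(y_j)\le0$.

Now suppose that $\sigma>w$. As $j\notin S$, its cell contributed $m$ arms $k_1,\dots,k_m$. The value of $\varphi$ varies by at most $\sigma/(4d)$ on a cell, so

$$\varphi(y_{k_t})\le\sigma/(4d).$$

By (3), $\varphi$ is positive on all basis vectors and at most 1 on the initial ones. Each of the $m$ unchanged bases covers a vector attaining $\sigma$. It therefore contains a vector with $\varphi\ge\sigma/(2d)>1$, which must be non-initial. We obtain distinct arms $s_1,\dots,s_m\in S\setminus G$ with

$$\nu_{s_t}\ge\nu_{k_t},\qquad \langle\theta,C_{k_t}-C_{s_t}\rangle=\varphi(y_{s_t})-\varphi(y_{k_t})\ge\frac{\sigma}{4d}.$$

By (1), $\mu_{k_t}-\mu_{s_t}\ge\sigma/(4d\rho)>1/(2\sqrt m)$. Writing $\xi=\mu-\nu$, we get $\xi_{k_t}-\xi_{s_t}>1/(2\sqrt m)$, and hence $\xi_{k_t}^2+\xi_{s_t}^2>1/(8m)$. Summing over $t$ gives $\sum_{k\in S}\xi_k^2>1/8$, so $\mu$ does not fit $S$. ∎

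## B Proof of Theorem 4.2

In all our constructions, every arm ranks the players in the order $1,\dots,N$. Lemma B.3 gives the term $N/\Delta^2$. Since $\max\{N,K-N\}\ge K/2$, it suffices to obtain the two terms of $\Gamma'$ truncated at $K-N$.

We apply Lemma B.2, using its notation, to two families of vectors. In both cases we take $J$ as large as allowed, subject to $J\le K-N$. If the allowed value is below 1, we take $J=1$, for which $\beta=0$.

**Fixed dimension.** The unit sphere of $\mathbb R^{d-1}$ contains $J$ points at pairwise distance $\Omega_d(J^{-1/(d-2)})$. So we may take $\kappa=\Omega_d(J^{-2/(d-2)})$. Since $\beta\le1$ and $\gamma\le2/(\kappa\rho)$,

$$J\gamma^2\beta=O_d\big(J^{(d+2)/(d-2)}/\rho^2\big).$$

This is at most 1 when $J\le c'_d\rho^\omega$, and Lemma B.2 then gives $4J/(9\Delta^2)$. For $\rho=\infty$, apply this with a sufficiently large finite $\rho$.

**High dimension.** Put $p=d-1$ and let $J\le e^{p/8}/8$. Draw $2J$ independent uniform vectors from $\{\pm p^{-1/2}\}^p$. Discard a vector if its inner product with another exceeds $1/2$, or if its squared inner products with the others sum to more than $8J/p$.

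By the inequalities of Hoeffding and Markov, each event has probability at most $1/4$. Some outcome therefore leaves $J$ vectors. They have $\kappa=1/2$ and $\beta\le8/p$, so $\gamma^2\beta\le128/(\rho^2p)$. Lemma B.2 gives $\Omega(\min\{J,\rho^2d\}/\Delta^2)$. ∎

**Lemma B.1.** *Suppose that an algorithm is consistent on two Gaussian markets $\mu,\mu'$ that differ only in row $i$ and share no stable matching. Let $n_{ik}$ be the expected number of matches of $i$ with $k$ under $\mu$. Then*

$$\tfrac12\sum_k n_{ik}(\mu_{ik}-\mu'_{ik})^2\ge(1-o(1))\log T.$$

*Proof.* The left side is the relative entropy $D$ between the laws of the two histories. Let $E$ be the event that more than $T/2$ rounds are unstable for $\mu$. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) and Markov's inequality give

$$\tfrac12e^{-D}\le\mathbb P_\mu(E)+\mathbb P_{\mu'}(E^c)\le2\big(U_\mu(T)+U_{\mu'}(T)\big)/T.$$

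Consistency completes the proof. ∎

**Lemma B.2.** *Let $\rho<\infty$, $J\le K-N$ and $0<\kappa\le1$. Let $u_1,\dots,u_J\in\mathbb R^{d-1}$ be unit vectors with pairwise inner products at most $1-\kappa$. Put*

$$\beta=\max_k\frac1J\sum_{j\ne k}\langle u_j,u_k\rangle^2,\qquad \gamma=\frac1{1+\kappa(\rho-1)/2}.$$

*Then some market as in Theorem 4.2 has*

$$\liminf_{T\to\infty}\frac{U(T)}{\log T}\ge\frac{8}{9\Delta^2(1/J+\gamma^2\beta)}.$$

*Proof.* Use $N$ top arms with contexts $(0,1),\dots,(0,N)$ and $J$ low arms with contexts $(u_j,0)$. Any other arms have context $0$. Every player's reward is $1/2$ plus $\Delta$ times the last coordinate.

The unique stable matching gives player $N$ the arm $(0,1)$. Hence $U(T)\ge\sum_k n_k$, where $n_k$ is that player's expected number of matches with low arm $k$.

Put $s=1+\kappa/2$. In alternative $j$, player $N$ has score vector $(su_j,1)$ and link

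$$f(t)=\begin{cases}1/2+\gamma\Delta t,&t\le1-\kappa/2,\\ 1/2+\Delta t,&t\ge1,\end{cases}$$

interpolated linearly in between. The three slopes are $\gamma\Delta$, $\rho\gamma\Delta$ and $\Delta$. Since $1\le1/\gamma\le\rho$, the distortion is at most $\rho$.

Only the low arms' rewards change. Arm $j$ gains $s\Delta$, where $1<s\le3/2$. It becomes player $N$'s only stable partner, and the gap remains positive. Every other low arm $k$ has score at most $s(1-\kappa)\le1-\kappa/2$, so its reward changes by $\gamma s\Delta\langle u_j,u_k\rangle$. All rewards remain in $(0,1]$.

Lemma B.1 gives

$$\frac{9\Delta^2}{8}\Big(n_j+\gamma^2\sum_{k\ne j}n_k\langle u_j,u_k\rangle^2\Big)\ge(1-o(1))\log T.$$

Averaging over $j$ proves the claim. ∎

**Lemma B.3.** *Some market as in Theorem 4.2 has $\liminf U(T)/\log T\ge N/(2\Delta^2)$. This requires consistency only on affine markets with gap and resolution $\Delta$.*

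*Proof.* Let $x_k=k$ for $k\le N$, and $x_k=3N$ for $N<k<K$. Use contexts $(x_k,x_k^2,0)$ for $k<K$ and $C_K=(0,0,1)$, padded with zeros. The function $g(x)=x(2x-1)$ is injective and nonnegative on the integers. Set

$$\mu_{ik}=\tfrac12-2\Delta\,g(x_k-i)\quad(k<K),\qquad \mu_{iK}=\tfrac12-\Delta.$$

These rewards are affine in the contexts, lie in $(0,1]$, and have gap and resolution $\Delta$. The unique stable matching gives arm $i$ to player $i$, so $U(T)\ge\sum_i n_{iK}$.

Raising one entry $\mu_{iK}$ to $1/2+\Delta$ keeps the market in the same class and makes $K$ the stable partner of player $i$. Lemma B.1 gives $n_{iK}\ge(1-o(1))\log T/(2\Delta^2)$. Sum over $i$. ∎

## C Proof of Theorem 5.1

The upper bound is trivial for $T<N$, so assume $T\ge N$. At most $NT$ empirical means are started by time $T$. Each exceeds its target error with conditional probability at most $1/(NT^2)$. Inaccurate estimates therefore contribute at most 1 to $U(T)$. Lemmas C.1 and C.2 now give the upper bound.

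For the lower bound, Lemma B.3 gives the $N$ term. Next use the construction of Lemma B.2 with $2\Delta$ in place of $\Delta$, with $\rho=\kappa=1$, and with $J=\min\{K-N,d-1\}$ orthonormal vectors. All markets in that construction are affine with resolution $\Delta$, and $\beta=0$. It yields $\Omega(J\log T/\Delta^2)$. ∎

**Lemma C.1.** *If all estimates are accurate, TME commits to a stable matching.*

*Proof.* Fix a player, and let $\mu_{(N)}$ be its $N$-th largest reward. We maintain three invariants:

- $W\perp\theta$.
- The rewards in $B$ lie in $I$, which has length $8\varepsilon_l$ at the start of phase $l$.
- $H\cup B$ contains every arm with reward at least $\mu_{(N)}$.

They hold initially. In a hunt, each new interval contains the rewards of the retained arms. The last two arms are thus within $R_0=\Delta/2$ of each other and are tied. This preserves the first invariant, so every estimate in Step 3 is within $\varepsilon_l$ of the truth.

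The new $B$ has estimates in $[\tau-2\varepsilon_l,\tau]$, which gives the second invariant. The third follows from $\tau\le\mu_{(N)}+\varepsilon_l$.

In the last phase, errors are below $\Delta/2$, so the estimates preserve all strict preferences among the remaining arms. Hence $H$ is an initial segment of a strict order refining the player's preferences. Gale–Shapley is stable for these refinements, and therefore for the true market. ∎

**Lemma C.2.** *Every player stops within $O((N+\min\{K,d\})\log T/\Delta^2)$ rounds.*

*Proof.* In every phase, $\Delta/8\le\varepsilon_l\le1/8$. Minimality of $s_l$ gives $R_{s_l}<32\varepsilon_l$, and so $h_l\le1024(\varepsilon_l/\Delta)^{3/2}$.

*Hunts.* A hunt uses

$$\sum_{t=1}^{s_l}2\cdot8^t\,n(R_t/16)=O\Big(\frac{\log T}{\Delta^2}\sum_{t\ge1}2^{-t}\Big)=O\Big(\frac{\log T}{\Delta^2}\Big)$$

samples. When a player makes its claim, earlier players have taken at most $(N-1)h_l$ arms. At least $h_l$ of its classes are untouched, so the claim succeeds. Each hunt therefore ends within two blocks, including waiting. It increases $\dim W$, so a player hunts at most $\min\{K,d\}$ times.

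*Step 3.* In phase $l$, a player needs at most $2Nh_l\,n(\varepsilon_l)$ samples. Consider the arm that it finishes last. Whenever the player is idle in an even round of this step, that arm is held by a player in phase at most $l$. Each other player holds it in at most $\sum_{k\le l}n(\varepsilon_k)\le2n(\varepsilon_l)$ such rounds.

The total number of even rounds spent in Step 3 is therefore at most

$$\sum_l(2Nh_l+2N)\,n(\varepsilon_l)=O\Big(\frac{N\log T}{\Delta^{3/2}}\sum_l\varepsilon_l^{-1/2}\Big)=O\Big(\frac{N\log T}{\Delta^2}\Big).\qquad∎$$

## D Technical Lemmas

**Lemma D.1** (after Awerbuch & Kleinberg, 2008). *Every finite $Y\subset\mathbb R^d$ has a spanner. Starting from a spanner scaled by $\eta\in(0,1]$, at most $d\log_2(2\sqrt d/\eta)$ swaps with vectors of $Y$ are possible.*

*Proof.* By Cramer's rule, a basis of maximum volume is a spanner, and each swap more than doubles the absolute determinant. Let $r=\dim\mathrm{span}\,Y$. In spanner coordinates, the determinant starts at $\eta^r$. By Hadamard's inequality it never exceeds $(2\sqrt r)^r$. ∎

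**Lemma D.2** (Bronshtein & Ivanov, 1975). *For $n\ge1$ and $0<\delta\le1$, every finite $Z\subset[-1,1]^n$ has a subset of size $O_n(\delta^{-(n-1)/2})$ whose convex hull is within Euclidean distance $\delta$ of every point of $Z$.*

The cited construction has its vertices in $\mathrm{conv}\,Z$. By Carathéodory's theorem, each can be replaced by at most $n+1$ points of $Z$.

**Lemma D.3.** *Let $\xi$ be the error vector of at most $q$ independent empirical means, each based on $n$ samples with 1-subgaussian noise. Then $\mathbb P\big(\|\xi\|^2>(2q+4\lambda)/n\big)\le e^{-\lambda}$.*

*Proof.* Let $X$ be 1-subgaussian and let $Z$ be an independent standard normal. Then $\mathbb Ee^{X^2/4}=\mathbb Ee^{XZ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2$. Hence $\mathbb Ee^{n\|\xi\|^2/4}\le2^{q/2}$, and Markov's inequality gives the claim. ∎
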